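\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{mech}{Mechanism}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OK}{\mathcal{O}}
\newcommand{\pp}{\mathfrak{p}}
\DeclareMathOperator{\Nm}{Nm}
\DeclareMathOperator{\rate}{rate}

\title{Choosing a Base for the Exact Exponential Mechanism:\\ Memory, Mahler Measure and Lehmer's Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
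Ilvento showed that the exponential mechanism of differential privacy can be sampled exactly, at a precision fixed in advance, once base $e$ is replaced by base $2$. That precision grows linearly with the range of the utilities. We ask whether another base would do better, and we determine the cost of every real base.

Let $n$ outcomes have utilities $u_i\in\{0,\dots,R\}$ and weights $\lambda^{u_i}$, where $\lambda=e^{-\varepsilon}$. We consider exact samplers that have a fixed memory, make a bounded number of reads of the utilities in any order, and toss coins from a fixed finite set that includes the biases $1/2$ and $\lambda$. Time and program size are free. For fixed $\lambda$, large $R$, and $n$ at least a constant multiple of $R$, the least memory is $R\log_2M(\lambda)+O(\log n)$ bits if $\lambda$ is algebraic, where $M$ is the Mahler measure. If $\lambda$ is transcendental, it is $R\log_2(n/R)\pm O(R+\log n)$ bits.

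So is base $2$ the right choice? The bases that fair coins can implement, Ilvento's among them, cost more than $\log_2(1/\varepsilon)$ bits per unit of range. With one coin of algebraic bias, $0.235$ bits per unit suffice for arbitrarily small $\varepsilon$. The cost per unit is bounded away from zero over all bases if and only if Lehmer's conjecture holds for real algebraic numbers.
\end{abstract}

\section{Introduction}

A proof of differential privacy (DP) concerns a probability distribution, and a program that samples a slightly different distribution may have no privacy at all. Mironov demonstrated this for the Laplace mechanism \cite{mironov}, and Ilvento for the exponential mechanism \cite{ilvento}. Her remedy was to change the base. If $e^{-\varepsilon}=(x/2^y)^z$ for positive integers $x,y,z$, then the weights of integer utilities have finite binary expansions, and the mechanism can be sampled without error. For $n$ outcomes with utilities in $\{0,\dots,R\}$, she shows that a working precision of
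\begin{equation}\label{eq:ilvento}
(R+1)\,z\,(y+b_x)+n
\end{equation}
bits suffices, where $b_x\le y$ is the bit length of $x$. The precision is chosen before the data are seen, so that it cannot become a side channel.

The base is a design choice. A curator who wants privacy parameter $\varepsilon$ will accept any slightly smaller one, and so has a whole interval of bases $\lambda=e^{-\varepsilon}$ to choose from. These bases give almost the same privacy and accuracy. We show that their costs of exact implementation are very different, and that the cost is given by a classical invariant from number theory, the Mahler measure $M(\lambda)$. Our contributions are as follows.

\begin{enumerate}[leftmargin=*]
\item \emph{The cost of each base.} Fix an algebraic $\lambda$ and a finite set of coins, and let $R$ and $n/R$ be large. An exact sampler with fixed memory and a bounded number of reads needs $\log_2M(\lambda)$ bits of memory per unit of range. With coins of bias $1/2$ and $\lambda$, this is attained up to an additive $O(\log n)$. For a transcendental base, such as $e^{-\varepsilon}$ with rational $\varepsilon$, one cannot do much better than to store the histogram of the utilities (Theorem~\ref{thm:main}).
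\item \emph{Side channels.} In the same range of parameters, if the number of coin tosses is to reveal nothing beyond the output, then an exact sampler needs $\Omega(M(\lambda)^R)$ tosses, even with unlimited memory. This is tight up to a factor polynomial in $n$ (Theorem~\ref{thm:side}).
\item \emph{Cheaper bases.} For Ilvento's bases, the coefficient of $R$ in \eqref{eq:ilvento} is within a factor of two of optimal, and it must exceed $\log_2(1/\varepsilon)$. Given a coin of irrational bias, the dependence on $\varepsilon$ disappears from this coefficient. A short algorithm for the bases $2^{-1/k}$ uses one bit per unit, and roots of Lehmer's number need less than $0.235$ (Section~\ref{sec:cheap}).
\item \emph{The limit of changing the base.} The cost per unit can be made arbitrarily small exactly when Lehmer's conjecture fails for real algebraic numbers. Unconditionally, a sampler that makes a constant number of passes over $n\ge2R$ outcomes needs $\Omega(R(\log\log R/\log R)^3)$ bits, even if its base and coins depend on $n$ and $R$ (Theorem~\ref{thm:lehmer}).
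\end{enumerate}

Memory here counts the states of the sampler and ignores the size of its program. The results concern exact sampling of this particular distribution. They are not lower bounds for private selection in general; see Section~\ref{sec:discussion}.

\subsection{Preliminaries}

A mechanism $\mathcal M$ is $\varepsilon$-DP \cite{dmns} if $\Pr[\mathcal M(D)\in E]\le e^\varepsilon\Pr[\mathcal M(D')\in E]$ for every event $E$ and all databases $D,D'$ that differ in one record. We write $[n]=\{1,\dots,n\}$, and $\log$ is to base $2$.

\begin{mech}[Exponential mechanism in base $\lambda$ \cite{mt}]
Let $\lambda=e^{-\varepsilon}\in(0,1)$ and $n\ge2$. Given utilities $u\in\{0,\dots,R\}^n$, output $i\in[n]$ with probability
\[
\pi_u(i)=\frac{\lambda^{u_i}}{T(u)},\qquad\text{where}\quad T(u)=\sum_{j=1}^n\lambda^{u_j}.
\]
If one record changes each utility by at most $1$, the mechanism is $2\varepsilon$-DP.
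\end{mech}

We call $T(u)$ the \emph{total}, and write $N(\lambda,n,R)$ for the number of distinct totals. Every vector $u$ arises in a simple application: each of $R$ people lists the outcomes they object to, and $u_i$ counts the objections to outcome $i$.

\begin{definition}[Sampler]
Let $P\subset(0,1)$ be a finite set of coin biases. A \emph{sampler} is a finite directed graph of states with a start state. A \emph{coin state} is labelled by some $p\in P$ and moves to its two successors with probabilities $p$ and $1-p$. A \emph{read state} is labelled by some $i\in[n]$ and moves to a successor determined by $u_i$. An \emph{output state} halts with an element of $[n]$.

A sampler with $V$ states has \emph{memory} $\log V$. It is \emph{exact} if its output has distribution $\pi_u$ for every $u$. It has \emph{bounded reads} if there is a finite $Q$ such that, on every input, it almost surely makes at most $Q$ reads. We write $S_P(\lambda,n,R)$ for the least memory of an exact sampler with bounded reads, or $\infty$ if there is none.
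\end{definition}

Deterministic computation is built into the edges and costs nothing. The bound $Q$ may be arbitrarily large, the reads may be adaptive, and the number of tosses may be unbounded. A program whose entire configuration fits in $S$ bits gives a sampler of memory at most $S$. In particular, Ilvento's method gives an exact sampler with $P=\{1/2\}$ and $Q=n$.

We treat the coins as a noise source outside the sampler. A coin of computable bias $p$ can be produced by comparing fair bits with the binary digits of $p$, and a direct method for $p=e^{-\varepsilon}$ appears in \cite{cks}. Such a source never sees the utilities, and we do not count its workspace.

\begin{definition}[Mahler measure]
The Mahler measure of $f=a\prod_{i=1}^d(X-\lambda_i)\in\Z[X]$ is $M(f)=|a|\prod_i\max(1,|\lambda_i|)$. For an algebraic number $\lambda$, we put $M(\lambda)=M(f)$, where $f$ is its primitive minimal polynomial over $\Z$.
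\end{definition}

The measure is multiplicative and is at least $1$ on nonzero integer polynomials. It satisfies $M(\lambda)=M(-\lambda)=M(1/\lambda)$, and a reduced fraction $a/b\in(0,1)$ has measure $b$. \emph{Lehmer's conjecture} asserts that $M(\alpha)$ is bounded away from $1$ over nonzero algebraic $\alpha$ that are not roots of unity \cite{lehmer,smyth}. The smallest known value belongs to the real root $\theta=1.17628\ldots$ of
\[
X^{10}+X^9-X^7-X^6-X^5-X^4-X^3+X+1,
\]
for which $M(\theta)=\theta$. By the \emph{real Lehmer conjecture} we mean the restriction to real $\alpha\notin\{0,\pm1\}$. To our knowledge this is also open. It implies that Salem numbers do not accumulate at $1$.

\subsubsection*{Earlier work}

Four lines of work are close to this one. First, Knuth and Yao \cite{ky} and Mossel and Peres \cite{mp} study finite-state machines that toss coins, whose output probabilities are rational functions of the biases. We start from a quantitative form of this fact.

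Second, space lower bounds for exact sampling are known under other constraints. Saad, Freer, Rinard and Mansinghka \cite{saad} and Draper and Saad \cite{ds} prove them for samplers that are optimal or nearly optimal in their use of entropy. Jayaram, Woodruff and Zhou \cite{jwz} prove them for streams with deletions. Our samplers may waste any amount of entropy, and they have random access to a static input.

Third, Awan and Rao \cite{ar} analyse what the running time of a rejection sampler reveals. Ben Dov, David, Naor and Tzalik \cite{bdnt} exhibit an efficient randomized algorithm that has no subexponential implementation whose running time hides both input and output. Theorem~\ref{thm:side}(a) is a result of this kind, and the idea of examining the denominator of the probability of halting at a given time comes from their work.

Finally, it is known that the Mahler measure governs the number of distinct sums of powers of an algebraic number; see Garsia \cite{garsia}, Peters \cite{peters}, and Breuillard and Varj\'u \cite{bv,bv2}, who also reformulate Lehmer's conjecture in these terms. Lemma~\ref{lem:count} is a standard estimate from that literature. Counting totals does not by itself give a lower bound for a sampler that can reread its input. The main work below is to obtain one, for irrational bases and arbitrary real coins.

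\section{Bounding the Memory of Exact Samplers}\label{sec:lower}

The idea is easiest to see for $\lambda=1/2$ with fair coins. Between two reads, a sampler with $V$ states follows a Markov chain that does not depend on the data. The exit probabilities of this chain have a common denominator of size $2^{O(V)}$. With bounded reads, each output probability is a finite sum of products of exit probabilities, so no other prime can appear in its denominator. On the other hand, any odd prime that divides $2^RT(u)$ for some $u$ must appear. If these include all odd primes up to about $2^R$, then $V=\Omega(2^R)$.

For a general base there are two obstacles. The coins may be arbitrary real numbers, for which denominators have no immediate meaning. Also, the totals no longer fill an interval of integers, so we have to find out which primes divide them.

Until Section~\ref{sec:choose}, the letters $c$ and $C$ denote positive constants that depend only on $\lambda$ and $P$, and may change from line to line. For a polynomial $G$, let $\|G\|_1$ be the sum of the absolute values of its coefficients. An integer polynomial has \emph{size at most $L$}, for an integer $L$, if its total degree is at most $L$ and $\|G\|_1\le4^L$. If $G$ has one variable $X_p$ for each $p\in P$, then $G(P)$ denotes its value at $X_p=p$.

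\subsection{One denominator for all inputs}

\begin{lemma}\label{lem:exit}
Let $F$ be a set of $V$ states of a sampler. For $s\in F$ and a non-coin state $s'\in F$, let $h(s,s')$ be the probability that a run started at $s$ stays in $F$ until it is first at a non-coin state, and that this state is $s'$. There are integer polynomials $\Delta$ and $G_{s,s'}$ of size at most $V$ such that $\Delta(P)\ne0$ and $h(s,s')=G_{s,s'}(P)/\Delta(P)$.
\end{lemma}

\begin{proof}
Let $F_0$ consist of the coin states $s\in F$ with $h(s,s')>0$ for some $s'$, and let $A$ be the transition matrix restricted to $F_0$. From each state of $F_0$ the run leaves $F_0$ with positive probability, so $A^j\to0$ and $I-A$ is invertible. On $F_0$, the vector $h(\cdot,s')$ solves $(I-A)h=b$, where $b$ lists the probabilities of moving to $s'$ in one step.

Write the transition probabilities as $X_p$ and $1-X_p$. The entries in any row of the augmented matrix $(I-A\mid b)$ have degree at most $1$, and their norms sum to at most $4$. Every maximal minor therefore has size at most $V$. Take $\Delta=\det(I-A)$, or $\Delta=1$ if $F_0$ is empty, and apply Cramer's rule. For $s\notin F_0$ we have $h(s,s')\in\{0,1\}$, and we take $G_{s,s'}\in\{0,\Delta\}$.
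\end{proof}

\subsection{Removing the coins}

Choose a transcendence basis $t=(t_1,\dots,t_r)$, possibly empty, of the field $\Q(\lambda,P)$ over $\Q$. If $\lambda$ is transcendental, choose it so that $t_1=\lambda$. We regard $\Z[t]$ as a polynomial ring. The next lemma replaces a denominator involving the coins by one in this ring, where factorization is unique.

\begin{lemma}\label{lem:coins}
Let $G$ have size at most $L$, where $L\ge1$, and let $G(P)\neq0$. There is a nonzero $H\in\Z[t]$ with $\deg H\le CL$ and $\|H\|_1\le2^{CL}$ such that every $\xi\in\Z[P,1/G(P)]$ has the following properties.
\begin{enumerate}[label=(\alph*)]
\item If $\xi\in\Q(t)$, then $\xi\in\Z[t,1/H]$.
\item If $\xi$ is algebraic over $\Q$, then $\xi$ is integral over $\Z[1/h]$, where $h$ is the greatest common divisor of the coefficients of $H$.
\end{enumerate}
\end{lemma}

The proof, which takes a determinant in the regular representation, is in the appendix.

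\subsection{Finding primes that divide a total}

Suppose that $\lambda$ is algebraic of degree $d$. Let $K=\Q(\lambda)$, with ring of integers $\OK$. For a nonzero prime ideal $\pp\subset\OK$, write $v_\pp$ for its valuation and $\Nm\pp$ for its norm. We will see in Lemma~\ref{lem:count} that there are $O(M(\lambda)^Rn^d)$ totals. The central lemma says that, apart from finitely many exceptions, \emph{every} prime with norm up to this order of magnitude divides one of them.

\begin{lemma}\label{lem:primes}
Let $\lambda$ be algebraic of degree $d$, and let $R\ge C$ and $n\ge CR$. For every prime ideal $\pp$ with $\Nm\pp\le cM(\lambda)^Rn^d$, outside a finite set that depends only on $\lambda$, there is $u\in\{0,\dots,R\}^n$ with $v_\pp(T(u))>0$.
\end{lemma}

The proof is in the appendix. We start from a histogram of utilities with room to spare in every cell. Minkowski's theorem supplies a small element of $K$ that corrects the total to zero modulo $\pp$. We then expand this element in base $\lambda$ with digits small enough to be absorbed by the histogram. The Mahler measure appears as the ratio of two growth rates: that of the volume of the region of allowed corrections, and that of the covolume of the lattice in which they lie.

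We can now bound any common denominator from below. Define
\[
\Phi=\begin{cases}
M(\lambda)^Rn^d&\text{if $\lambda$ is algebraic of degree $d$,}\\
(n/(4R))^{R-1}&\text{if $\lambda$ is transcendental.}
\end{cases}
\]

\begin{proposition}\label{prop:denominator}
Let $R\ge C$, $n\ge CR$ and $i\in[n]$. Suppose that $G$ has size at most $L$, where $L\ge1$, that $G(P)\ne0$, and that $\pi_u(i)\in\Z[P,1/G(P)]$ for every $u$. Then $L\ge c\Phi$.
\end{proposition}

\begin{proof}
Take $H$ and $h$ from Lemma~\ref{lem:coins}.

Suppose first that $\lambda$ is algebraic. Let $\pp$ and $u$ be as in Lemma~\ref{lem:primes}, and exclude also the finitely many $\pp$ with $v_\pp(\lambda)\ne0$. Then $v_\pp(\pi_u(i))<0$. Since $\pi_u(i)$ is integral over $\Z[1/h]$, the prime $\pp$ divides $h$. The product of the norms of all these primes is therefore at most $\Nm(h\OK)=h^d\le2^{CL}$. Landau's prime ideal theorem \cite{landau} states that $\sum_{\Nm\pp\le Y}\ln\Nm\pp\sim Y$ as $Y\to\infty$. Hence $L\ge c\Phi$.

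Suppose next that $\lambda=t_1$ is transcendental. Since $n$ is large, there is a prime number $\ell\in(n/2,3n/4]$. Consider the polynomials
\[
f=\ell+a_1X+\dots+a_RX^R,\qquad a_j\in\Z_{\ge0},\quad a_1+\dots+a_R=n-\ell .
\]
There are $\binom{n-\ell+R-1}{R-1}\ge\Phi$ of them, and no two are proportional. Because $n-\ell<\ell$, all roots of $f$ have modulus greater than $1$. Every nonconstant integer factor of $f$ thus has constant term of absolute value greater than $1$. As $f(0)$ is prime, $f$ is irreducible over $\Q$.

Each $f$ is the histogram of some $u$ with $u_i=0$, and then $\pi_u(i)=1/f(t_1)$. By Lemma~\ref{lem:coins}(a), $f(t_1)$ divides a power of $H$, and hence divides $H$, in $\Q[t]$. So $\Phi\le\deg H\le CL$.
\end{proof}

\section{Implementing the Mechanism in Any Base}

The matching upper bound has two ingredients: a count of the totals, and a sampler that remembers little more than a total.

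\subsection{Counting totals}

\begin{lemma}\label{lem:count}
The number $N(\lambda,n,R)$ is nondecreasing in $n$ and is at most $\binom{n+R}{R}$. If $\lambda$ is algebraic of degree $d$, it is also at most $3^dM(\lambda)^Rn^d$.
\end{lemma}

The proof is a packing argument and is in the appendix.

\subsection{Sampling from the total alone}

We use weighted reservoir sampling \cite{chao}. The sampler keeps one candidate, and on reading $u_j$ replaces it by $j$ with probability $\lambda^{u_j}/T_j$, where $T_j=\sum_{i\le j}\lambda^{u_i}$. By induction, the candidate after step $j$ equals $i\le j$ with probability $\lambda^{u_i}/T_j$.

It remains to make each replacement decision without arithmetic on large numbers. The sampler has forgotten the earlier utilities, but any other list with the same total serves equally well. For each length $j$ and each total $T$ of that length, fix one vector $v(j,T)\in\{0,\dots,R\}^j$ with total $T$. Algorithm~\ref{alg:general} runs rejection sampling on this substitute list.

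\begin{algorithm}[ht]
\caption{Exact sampling in base $\lambda$}\label{alg:general}
\begin{algorithmic}[1]
\State $T\gets0$
\For{$j=1,\dots,n$}
\State Read $u_j$; let $w$ denote the list $v(j-1,T)$ followed by $u_j$
\Repeat
\State Draw $i$ uniformly from $[2^{\lceil\log n\rceil}]$ with fair coins
\Until{$i\le j$ and $w_i-\min w$ tosses of the $\lambda$-coin all show heads}
\If{$i=j$} $o\gets j$
\EndIf
\State $T\gets T+\lambda^{u_j}$
\EndFor
\State \Return $o$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:upper}
For all $\lambda\in(0,1)$, $n\ge2$ and $R\ge1$, Algorithm~\ref{alg:general} is an exact sampler with coins $\{1/2,\lambda\}$. It reads each utility once, in order, and has $O(N(\lambda,n,R)\,n^3R^2)$ states.
\end{lemma}

\begin{proof}
A trial accepts $i\le j$ with probability proportional to $\lambda^{w_i}$, and it accepts some index with probability at least $1/(2n)$. The loop therefore ends almost surely, and it ends with $i=j$ with probability $\lambda^{u_j}/T_j$. A state records $j$, $T$, $o$, $u_j$, the bits of $i$ drawn so far, and a count of at most $R$ tosses. The list $w$ is determined by $(j,T,u_j)$ and is not stored.
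\end{proof}

\subsection{Combining the bounds}

\begin{theorem}\label{thm:main}
Fix $\lambda\in(0,1)$ and a finite coin set $P$ containing $1/2$ and $\lambda$. There is $C=C(\lambda,P)$ such that the following hold whenever $R\ge C$ and $n\ge CR$.
\begin{enumerate}[label=(\alph*)]
\item If $\lambda$ is algebraic of degree $d$, then
\[
R\log M(\lambda)+d\log n-C\ \le\ S_P(\lambda,n,R)\ \le\ R\log M(\lambda)+(d+5)\log n+C .
\]
\item If $\lambda$ is transcendental, then $\bigl|S_P(\lambda,n,R)-R\log(n/R)\bigr|\le C(R+\log n)$.
\end{enumerate}
The lower bounds hold for every finite $P$. For rational $\lambda$, the upper bound needs only the fair coin.
\end{theorem}

\begin{proof}
Take an exact sampler with $V$ states and at most $Q$ reads, and apply Lemma~\ref{lem:exit} to all its states. Classify the runs on input $u$ by the sequence of non-coin states they visit, which has length at most $Q+1$. This expresses $\pi_u(1)$ as a finite sum of finite products of the numbers $h(s,s')$. Thus $\pi_u(1)\in\Z[P,1/\Delta(P)]$ for every $u$, and Proposition~\ref{prop:denominator} gives $V\ge c\Phi$. Taking logarithms gives both lower bounds.

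The upper bounds follow from Lemmas~\ref{lem:count} and~\ref{lem:upper}, using $R\le n$ and $\binom{n+R}{R}\le(2en/R)^R$. A coin of bias $a/b$ can be simulated by rejection from fair coins, which multiplies the number of states by $O(b)$.
\end{proof}

In particular, random access and rereading do not improve the leading term over a single pass.

\subsubsection*{Timing channels}

One can escape Theorem~\ref{thm:main} by letting the memory or the number of reads be unbounded. For example, one can raise the precision on demand, or run rejection sampling directly on the input. Ilvento avoids the first option because of timing channels. She also finds a channel in her own rejection loop, and shows that $k$ compulsory iterations reduce the probability of observing it to $2^{-k}$. We now determine the cost of closing such channels completely.

Allow a sampler to have infinitely many states, numbered $1,2,\dots$, and to make unboundedly many reads. Call a statistic of the run \emph{silent} if its conditional distribution given the output is the same for every $u$. Let $\tau$ be the number of tosses, $\mathbf Q$ the number of reads, and $\mathbf V$ the largest state number visited, so that $\log\mathbf V$ is the peak memory.

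\begin{theorem}\label{thm:side}
Fix $\lambda$ and a finite $P$, and let $R\ge C$ and $n\ge CR$.
\begin{enumerate}[label=(\alph*)]
\item If an exact sampler has silent $\tau$, then $\tau\ge c\Phi$ almost surely.
\item If an exact sampler has silent $(\mathbf V,\mathbf Q)$, then $\log\mathbf V+\log(\mathbf Q+1)\ge\log\Phi-C$ almost surely.
\item If $P$ contains $1/2$ and $\lambda$, some exact sampler has silent $\tau$ with expectation $O(N(\lambda,n,R)\,n(R+\log n))$.
\end{enumerate}
\end{theorem}

The proof is in the appendix. For algebraic $\lambda$, parts (a) and (c) show that the best silent toss count is $M(\lambda)^Rn^{\Theta(1)}$. Part (b) shows that, on runs with polynomially many reads, the leading term of the memory bound persists when ``bounded'' is replaced by ``silent''.

\section{Choosing a Base}\label{sec:choose}

Define the \emph{rate} of a base to be its asymptotic cost in bits per unit of range:
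\[
\rate(\lambda)=\lim_{R\to\infty}\frac{S_{\{1/2,\lambda\}}(\lambda,R^2,R)}{R}.
\]
By Theorem~\ref{thm:main}, the rate is $\log M(\lambda)$ for algebraic $\lambda$ and $\infty$ otherwise. Any polynomially bounded $n$ with $n/R\to\infty$ gives the same limit. Table~\ref{tab:rates} lists some examples.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}\hline
Base $\lambda$ & Do fair coins suffice? & Rate\\\hline
$e^{-\varepsilon}$, with $\varepsilon$ rational & no & $\infty$\\
$(x/2^y)^z$, with $x$ odd & yes & $yz$\\
$a/b$, in lowest terms & yes & $\log b$\\
$2^{-1/k}$, with $k\ge2$ & no & $1$\\
$\theta^{-1/k}$, with $\theta$ Lehmer's number & no & less than $0.235$\\\hline
\end{tabular}
\caption{Bits of memory per unit of utility range.}\label{tab:rates}
\end{table}

\subsection{Bases that cost less}\label{sec:cheap}

\begin{corollary}\label{cor:bases}
Let $\varepsilon>0$.
\begin{enumerate}[label=(\alph*)]
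\item If $\lambda=e^{-\varepsilon}$ has an exact finite sampler with bounded reads and only fair coins, for some $n\ge2$ and $R\ge1$, then $\lambda$ is rational. In that case $\rate(\lambda)\ge1$ and $\rate(\lambda)>\log(1/\varepsilon)$.
\item There is $\varepsilon'$ with $\varepsilon/(1+7\varepsilon)\le\varepsilon'\le\varepsilon$ and $\rate(e^{-\varepsilon'})<0.235$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) By Lemma~\ref{lem:exit} all output probabilities are rational, including $1/(1+(n-1)\lambda)$. So $\lambda=a/b$ in lowest terms, with $b\ge2$, and $\varepsilon\ge\ln(b/(b-1))>1/b$.

(b) Put $k=\lceil(\ln\theta)/\varepsilon\rceil$ and $\varepsilon'=(\ln\theta)/k$. The bounds on $\varepsilon'$ follow from $1/\ln\theta<7$. If $g$ is the minimal polynomial of $\theta$, then $\theta^{1/k}$ is a root of $g(X^k)$, which has the same measure as $g$. Hence $\log M(e^{-\varepsilon'})\le\log\theta<0.235$.
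\end{proof}

For $x$ odd, the coefficient $z(y+b_x)$ in \eqref{eq:ilvento} is at most twice the rate $yz$. A substantial improvement therefore requires a different base. If $\varepsilon\le0.001$, for example, each of Ilvento's bases has rate at least $10$, more than forty times the rate in part (b). The base $\theta^{-1/k}$ has degree up to $10k$, so the term $d\log n$ in Theorem~\ref{thm:main} is $O((\log n)/\varepsilon)$ for small $\varepsilon$. The full saving appears when $R$ is well above this quantity.

Algorithm~\ref{alg:general} relies on a large table. For $\lambda=2^{-1/k}$ the table can be replaced by $k$ binary registers, one for each residue of the utility modulo $k$. Algorithm~\ref{alg:roots} only adds to these registers and compares against them.

\begin{algorithm}[ht]
\caption{Exact sampling in base $\lambda=2^{-1/k}$}\label{alg:roots}
\begin{algorithmic}[1]
\State $m\gets\lfloor R/k\rfloor$; \ $A_0,\dots,A_{k-1}\gets0$
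\For{$j=1,\dots,n$}
\State Read $u_j$ and write $u_j=ka+r$ with $0\le r<k$
\State $A_r\gets A_r+2^{m-a}$
\State Let $\ell$ be the least integer with $\max_sA_s\le2^\ell$
\Repeat
\State Draw $s\in\{0,\dots,k-1\}$ and $Z\in\{0,\dots,2^\ell-1\}$ uniformly
\Until{$Z<A_s$ and $s$ tosses of the $\lambda$-coin all show heads}
\If{$s=r$ and $Z<2^{m-a}$} $o\gets j$
\EndIf
\EndFor
\State \Return $o$
\end{algorithmic}
\end{algorithm}

\begin{proposition}
For all $n\ge2$ and $R,k\ge1$, Algorithm~\ref{alg:roots} is exact. It uses at most $R+k\lceil\log(n+1)\rceil+O(\log(nRk))$ bits of memory in total, and at most $4k$ trials per outcome in expectation.
\end{proposition}

\begin{proof}
After the $j$th update, $\sum_sA_s\lambda^s=2^mT_j$. A trial ends the loop with probability $2^mT_j/(k2^\ell)$. This is at least $1/(4k)$, because some $A_s$ exceeds $2^{\ell-1}$ and every $\lambda^s$ exceeds $1/2$. A trial ends the loop with a replacement with probability $2^{m-a}\lambda^r/(k2^\ell)=2^m\lambda^{u_j}/(k2^\ell)$. The replacement probability is thus $\lambda^{u_j}/T_j$.

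Each register fits in $m+\lceil\log(n+1)\rceil$ bits. The integer $Z$ is never stored: its bits are drawn from the most significant down and compared with those of $A_s$ and $2^{m-a}$ as they arrive. All other variables have $O(\log(nRk))$ bits.
\end{proof}

This example also bears on non-integer utilities. Base $1/2$ with utilities in multiples of $1/k$ is the same mechanism as base $2^{-1/k}$ with $k$ times the range. The minimal polynomial $2X^k-1$ has measure $2$. So, for fixed $k$, treating such utilities exactly multiplies the cost per unit by $k$, and each extra binary digit of the utilities doubles it. Ilvento's randomized rounding avoids this cost by changing the output distribution.

\subsection{Is there a limit to the saving?}

The constants in Theorem~\ref{thm:main} depend on the base. To cover bases tailored to $n$ and $R$, we use a second argument, which needs a restriction on the order of the reads. A \emph{$q$-pass} sampler reads $u_1,\dots,u_n$ in this order, $q$ times over. The next lemma is an instance of the rank method of Mehlhorn and Schmidt \cite{ms}.

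\begin{lemma}\label{lem:rank}
An exact $q$-pass sampler with $V$ states and arbitrary coins satisfies $V^{2q-1}\ge N(\lambda,\lfloor n/2\rfloor,R)$.
\end{lemma}

\begin{proof}
Write $u=(v,w)$, where $v$ has $\lfloor n/2\rfloor$ entries. Record the state at each of the $2q-1$ moments when the sampler is about to switch from reading one half to reading the other. By the Markov property, the probability of a given record followed by an output in the first half is a function of $v$ times a function of $w$. Summing over records shows that the matrix with entries $T(v)/(T(v)+T(w))$ has rank at most $V^{2q-1}$.

Select $N(\lambda,\lfloor n/2\rfloor,R)$ rows with distinct totals $a_i$, and equally many columns with distinct totals $b_j$. Dividing row $i$ by $a_i$ gives the Cauchy matrix $(1/(a_i+b_j))$. Its determinant is $\prod_{i<j}(a_j-a_i)(b_j-b_i)/\prod_{i,j}(a_i+b_j)\neq0$.
\end{proof}

We use two published results. Let $B_R(\lambda)$ be the number of distinct sums $\sum_{j=0}^{R-1}\xi_j\lambda^j$ with $\xi_j\in\{0,1\}$. Breuillard and Varj\'u (\cite[Theorem~5]{bv}, in the form given in \cite[Theorem~1]{bv2}) prove that there is an absolute $c_1>0$ such that every algebraic $\lambda$ satisfies
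\begin{equation}\label{eq:bv}
\lim_{R\to\infty}B_R(\lambda)^{1/R}\ge\min(2,M(\lambda))^{c_1}.
\end{equation}
Dobrowolski \cite{dobrowolski} proves that there is an absolute $c_2>0$ such that every algebraic number $\lambda$ of degree $d\ge3$ that is not a root of unity satisfies
\begin{equation}\label{eq:dob}
\log M(\lambda)\ge c_2(\ln\ln d/\ln d)^3 .
\end{equation}

\begin{theorem}\label{thm:lehmer}
The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item The real Lehmer conjecture holds.
\item $\inf_{0<\lambda<1}\rate(\lambda)>0$.
\item There is an absolute $c>0$ such that, for all $\lambda\in(0,1)$, $R,q\ge1$ and $n\ge2R$, every exact $q$-pass sampler with arbitrary coins has memory at least $cR/q$.
\end{enumerate}
Unconditionally, for $R\ge16$ the samplers in (iii) have memory at least $(c'R/q)(\ln\ln R/\ln R)^3$, where $c'>0$ is absolute.
\end{theorem}

\begin{proof}
For real algebraic $\alpha\notin\{0,\pm1\}$, one of the numbers $\pm\alpha^{\pm1}$ lies in $(0,1)$, and all four have the same measure. So (i) and (ii) are equivalent by Theorem~\ref{thm:main}. Applying (iii) to Algorithm~\ref{alg:general}, with $n=R^2$ and $R\to\infty$, gives $\log M(\lambda)\ge c$ for all algebraic $\lambda\in(0,1)$. Thus (iii) implies (ii).

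Now let $n\ge2R$. In a vector $v$ of length $\lfloor n/2\rfloor$, put $v_{j+1}=j+1-\xi_j$ for $0\le j<R$, and put zero elsewhere. Its total is a constant plus $(1-\lambda)\sum_j\xi_j\lambda^j$. By Lemma~\ref{lem:rank}, the memory is at least $(\log B_R(\lambda))/(2q)$.

If $\lambda$ is transcendental or has degree at least $R$, then $B_R(\lambda)=2^R$. For every algebraic $\lambda$, we have $B_{R+R'}\le B_RB_{R'}$, so the limit in \eqref{eq:bv} is an infimum and
\[
\log B_R(\lambda)\ge c_1R\min(1,\log M(\lambda)).
\]
Hence (i) implies (iii). For the unconditional bound it remains to treat degrees $d<R$. If $d\ge16$, apply \eqref{eq:dob} and note that $\ln\ln d/\ln d$ is decreasing in this range. If $d<16$, then $\log M(\lambda)$ is bounded below by an absolute positive constant, since $M(\lambda)\ge1/\lambda>1$ and only finitely many algebraic numbers have degree below $16$ and measure below $2$.
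\end{proof}

\section{Discussion and future work}\label{sec:discussion}

Ilvento's change of base does more than suit binary hardware. Even with a perfect coin of bias $e^{-\varepsilon}$ supplied free of charge, a transcendental base has infinite rate, while hers have finite rate. Algebraic bases remove the remaining factor of $\log(1/\varepsilon)$. Any base with rate below $\log\theta$ would give a smaller Mahler measure than the one Lehmer found in 1933.

These conclusions depend on the model. Rejection sampling applied directly to the input is exact with $O(\log(nR))$ bits and the coins $1/2$ and $\lambda$, but its number of reads is unbounded and depends on the data. Theorem~\ref{thm:side} concerns channels that reveal nothing, and does not address small positive leakage. Nor do our bounds apply to weights that are only approximately geometric.

Several questions remain. We do not know whether the assumption $n\ge CR$ can be removed from the random-access lower bound, with $\log N(\lambda,n,R)$ as the target, or whether Theorem~\ref{thm:lehmer}(iii) has a random-access version for the coins $1/2$ and $\lambda$. We have given a short program only for the bases $2^{-1/k}$, and it would be useful to have one attaining the rate of $\theta^{-1/k}$. Finally, we do not know whether the real Lehmer conjecture implies the full one.

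\appendix
\section{Appendix: Additional Proofs}

\subsubsection*{Removing the coins}

\begin{proof}[Proof of Lemma~\ref{lem:coins}]
The field $\Q(\lambda,P)$ has some finite degree $\nu$ over $\Q(t)$. Fix a basis, and let $\rho(\xi)$ be the $\nu\times\nu$ matrix over $\Q(t)$ of multiplication by $\xi$. The map $\rho$ is an injective homomorphism of $\Q(t)$-algebras. Fix a nonzero $g\in\Z[t]$ such that $g\rho(p)$ has entries in $\Z[t]$ for every $p\in P$. These choices depend only on $\lambda$ and $P$.

Let $B=g^L\rho(G(P))$. It is an integer combination, with coefficients of total absolute value at most $4^L$, of products of $L$ matrices from the fixed set $\{gI\}\cup\{g\rho(p):p\in P\}$. Since $\|\cdot\|_1$ is submultiplicative, the entries of $B$ are integer polynomials of degree at most $CL$ and norm at most $2^{CL}$. Put $H=g\det B$. It satisfies bounds of the same form, and it is nonzero because $G(P)\ne0$.

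Let $\Lambda=\Z[t,1/H]$. The matrices $\rho(p)$ and $\rho(1/G(P))=g^L\operatorname{adj}(B)/\det B$ have entries in $\Lambda$. Hence so does $\rho(\xi)$ for every $\xi\in\Z[P,1/G(P)]$. By the Cayley--Hamilton theorem, $\xi$ is integral over $\Lambda$. The ring $\Lambda$ is a localization of a unique factorization domain, so it is integrally closed. The monic minimal polynomial of $\xi$ over $\Q(t)$ therefore has coefficients in $\Lambda$. This proves (a).

If $\xi$ is algebraic over $\Q$, its minimal polynomials over $\Q$ and over $\Q(t)$ coincide, so their coefficients lie in $\Q\cap\Lambda$. If a reduced fraction $a/b$ lies in $\Lambda$, then $b$ divides every coefficient of some power $H^j$. By Gauss's lemma, $b$ divides $h^j$. Thus $\Q\cap\Lambda\subseteq\Z[1/h]$, which proves (b).
\end{proof}

\subsubsection*{The lattice of totals}

The next two proofs share some notation. Let $\lambda$ be algebraic with primitive minimal polynomial $f$, of degree $d$ and leading coefficient $a>0$. Write $M=M(\lambda)$. Let $\sigma_1,\dots,\sigma_d$ be the complex embeddings of $K$, and let $\lambda_i=\sigma_i(\lambda)$.

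The fractional ideal $J=\OK+\lambda\OK$ has $v_\pp(J)=\min(0,v_\pp(\lambda))$. Its norm is $1/a$. This is the standard consequence of Gauss's lemma that relates the Weil height to the Mahler measure \cite[Section~1.6]{bg}. For $m\ge0$ we have $J^m=\sum_{j=0}^m\lambda^j\OK$. Define a norm on the $d$-dimensional real space $K\otimes_\Q\R$ by
\[
|z|_m=\max_{1\le i\le d}\frac{|\sigma_i(z)|}{\max(1,|\lambda_i|)^m}.
\]
Since $\prod_i\max(1,|\lambda_i|)=M/a$, its unit ball has volume $(M/a)^m$ times a constant that depends only on $K$. A nonzero fractional ideal $I$ is a lattice in this space, with covolume $\Nm I$ times a constant that depends only on $K$.

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Appending a utility of $0$ adds $1$ to each total, which gives monotonicity. A total is determined by the histogram of $u$, and there are $\binom{n+R}{R}$ histograms.

For algebraic $\lambda$, every total lies in $J^R$ and satisfies $|T(u)|_R\le n$. A nonzero $z\in J^R$ satisfies
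\[
a^{-R}=\Nm(J^R)\le\prod_i|\sigma_i(z)|\le|z|_R^d\,(M/a)^R .
\]
Distinct totals are therefore at distance at least $M^{-R/d}$. Comparing the volumes of balls bounds their number by $(1+2nM^{R/d})^d\le3^dn^dM^R$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:primes}]
Put $m=R-d$, which we may assume positive. Fix a positive integer $b$ with $b\OK\subseteq\Z+\Z\lambda+\dots+\Z\lambda^{d-1}$. The excluded primes are those at which one of $\lambda$, $1-\lambda$ and $b$ has nonzero valuation. The proof has three parts.

\paragraph{Part 1: small representatives.}
We claim that for every prime $\pp$ and every $z_0\in K$ there is $z\in z_0+\pp J^m$ with
\begin{equation}\label{eq:small}
|z|_m\le C\bigl(\Nm\pp/M^m\bigr)^{1/d}.
\end{equation}
The lattice $\pp J^m$ has norm $a^{-m}\Nm\pp$. By Minkowski's convex body theorem, it contains a nonzero $\alpha$ with $|\alpha|_m\le C(\Nm\pp/M^m)^{1/d}$. Reduce $z_0/\alpha$ modulo $\OK$ to an element $\beta$ of a fixed fundamental parallelepiped of $\OK$. Then $|\sigma_i(\beta)|\le C$ for all $i$. The element $z=\alpha\beta$ satisfies \eqref{eq:small}, and $z-z_0\in\alpha\OK\subseteq\pp J^m$.

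\paragraph{Part 2: small digits.}
Let $\mathcal I=\{0,\dots,d\}\cup\{m,\dots,m+d\}$. We claim that there is $C_0=C_0(\lambda)$ such that every $z\in J^m$ has an expansion $bz=E(\lambda)$, with $E\in\Z[X]$ and $\deg E\le R-1$, for which the coefficient of $X^j$ in $(1-X)E$ has absolute value at most
\begin{equation}\label{eq:digits}
2\|f\|_1+C_0|z|_m\cdot\mathbf 1[j\in\mathcal I].
\end{equation}

By the choice of $b$, there is some $E_0\in\Z[X]$ of degree at most $m+d-1=R-1$ with $E_0(\lambda)=bz$. Its coefficients may be large. To reduce them, define polynomials $U_0,U_1$ of degree less than $d$ by interpolation:
\[
(U_0(\lambda_i),U_1(\lambda_i))=
\begin{cases}
(\sigma_i(bz),\,0)&\text{if }|\lambda_i|\le1,\\
(0,\,\lambda_i^{-m}\sigma_i(bz))&\text{if }|\lambda_i|>1.
\end{cases}
\]
These data are invariant under complex conjugation, so $U_0$ and $U_1$ are real. The prescribed values have modulus at most $b|z|_m$ and the nodes are fixed, so the coefficients have absolute value at most $C|z|_m$.

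The polynomial $U=U_0+X^mU_1$ agrees with $E_0$ at every root of $f$. Hence $E_0-U=fW$ for a real polynomial $W$ of degree at most $m-1$. Round the coefficients of $W$ down to get $W'\in\Z[X]$, and put
\[
E=E_0-fW'=U+f\cdot(W-W').
\]
Then $E\in\Z[X]$, $\deg E\le R-1$ and $E(\lambda)=bz$. The polynomial $(1-X)U$ is supported on $\mathcal I$, with coefficients bounded by $C_0|z|_m$. The coefficients of $(1-X)f\cdot(W-W')$ are bounded by $2\|f\|_1$. This proves \eqref{eq:digits}.

\paragraph{Part 3: correcting a histogram.}
Put $Y=n/(4C_0(2d+2))$, and for $0\le j\le R$ put
\[
n_j=2\|f\|_1+\lceil C_0Y\rceil\cdot\mathbf 1[j\in\mathcal I].
\]
The sum of the $n_j$ is at most $2(R+1)\|f\|_1+n/4+2d+2$, which is at most $n$ when $n\ge CR$. Increase $n_0$ so that the sum equals $n$, and let $T_0=\sum_jn_j\lambda^j$.

Let $\pp$ be a prime that has not been excluded. Then $v_\pp(T_0)\ge0$ and $v_\pp((1-\lambda)b)=0$, so some $z_0\in\OK$ satisfies $v_\pp(T_0+(1-\lambda)bz_0)>0$. If $\Nm\pp\le cM^Rn^d$ for a small enough $c$, then Part 1 gives $z\in z_0+\pp J^m\subseteq J^m$ with $|z|_m\le Y$. Since $v_\pp(J)=0$, we have $v_\pp(z-z_0)>0$, and therefore
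\[
v_\pp\bigl(T_0+(1-\lambda)bz\bigr)>0 .
\]
Take $E$ from Part 2, and consider the integer polynomial $\sum_jn_jX^j+(1-X)E$. It has degree at most $R$, its coefficients are nonnegative by \eqref{eq:digits}, and its value at $X=1$ is $n$. So its coefficients are the histogram of some $u\in\{0,\dots,R\}^n$. Its value at $\lambda$ is $T(u)=T_0+(1-\lambda)bz$.
\end{proof}

\subsubsection*{Timing channels}

\begin{proof}[Proof of Theorem~\ref{thm:side}]
Both lower bounds use the following observation. Suppose that there are $i\in[n]$, a real $\kappa\ne0$, and integer polynomials $G_u$ of size at most $L$, such that
\begin{equation}\label{eq:multiple}
\kappa\,\pi_u(i)=G_u(P)\qquad\text{for every }u.
\end{equation}
The all-zero input gives $\kappa=nG_0(P)$. Thus $\pi_u(i)\in\Z[P,1/(nG_0(P))]$ for every $u$, and $nG_0$ has size at most $L+\lceil\log n\rceil$. Proposition~\ref{prop:denominator} gives $L+\lceil\log n\rceil\ge c\Phi$. In our range $\Phi\ge n$ and $n$ is large, so after adjusting the constants $L\ge c\Phi$.

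\paragraph{Part (a).}
Suppose that $\kappa=\Pr[\tau=L\mid\text{output }i]$ is positive. By silence, it does not depend on $u$. For fixed $u$, a run is determined by the results of its tosses. So $\kappa\pi_u(i)$ is a sum of at most $2^L$ products, each of $L$ factors of the form $p$ or $1-p$. This gives \eqref{eq:multiple} with size at most $L$, and hence $L\ge c\Phi$.

\paragraph{Part (b).}
Suppose that $\kappa_0=\Pr[\mathbf V\le V,\ \mathbf Q\le Q\mid\text{output }i]$ is positive. Again it does not depend on $u$. Apply Lemma~\ref{lem:exit} to $F=\{1,\dots,V\}$; its proof uses only the states in $F$. Classify the runs in this event that output $i$ by their sequences of non-coin states. This expresses $\kappa_0\pi_u(i)$ as a sum of at most $(Q+1)V^{Q+1}\le4^{V(Q+1)}$ products, each of at most $Q+1$ numbers $h(s,s')$. Multiplying by $\Delta(P)^{Q+1}$ gives \eqref{eq:multiple}, with $\kappa=\kappa_0\Delta(P)^{Q+1}$ and $L=2V(Q+1)$. Hence $V(Q+1)\ge c\Phi$.

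\paragraph{Part (c).}
Read and store $u$, and subtract its minimum from every entry. This leaves $\pi_u$ unchanged. Let $\mathcal T$ be the set of totals of vectors in $\{0,\dots,R\}^n$ with minimum $0$, and fix one such vector for each total. For each $T\in\mathcal T$, run one rejection loop. The loop for $T=T(u)$ uses $u$ and supplies the output. Every other loop uses the fixed vector, and its result is discarded.

A trial on a vector $w$ draws $i$ with $\lceil\log n\rceil$ fair tosses and then makes exactly $R$ tosses of the $\lambda$-coin. It accepts if $i\le n$ and the first $w_i$ of these tosses are heads. The number of trials in the loop for $T$ is geometric with success probability $T/2^{\lceil\log n\rceil}\ge1/(2n)$, and it is independent of the accepted index. So the output has distribution $\pi_u$, while $\tau$ is independent of the output and has the same distribution for every $u$. Its expectation is at most $2n|\mathcal T|(R+\lceil\log n\rceil)$, and $|\mathcal T|\le N(\lambda,n,R)$.
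\end{proof}

\end{document}
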